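\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{When oscillating resource allocation outgrows balanced growth:
gain of entrainment in self-replicating synthesis systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Periodic rates cannot raise the average throughput of the ribosome flow model.
Results of this kind have suggested that biological oscillations point to a
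time-varying objective. We show that this inference fails when the product is the
synthesis machinery itself. We study deterministic self-replicator models in a
constant environment, with arbitrary stoichiometry, stable proteins of a common
composition, and volume proportional to protein mass. The control is the
allocation of ribosomes among the proteins. Suppose that one enzyme in use has
saturating kinetics and interacts with the ribosome through no metabolite. Then
balanced growth, even at its optimum, is outgrown by an arbitrarily small periodic
change of the allocation. If each enzyme senses only its own reactants, the same
holds for almost all kinetic parameters once two enzymes in use share a
metabolite, and there is no gain if no two do. At a stable optimum of a
tree-shaped network, the gain of a small fast oscillation is, to leading order, a
weighted sum of polygon areas. For $r$ enzymes and concave rate laws, oscillation
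multiplies the best growth rate by at most $r+1$, and pathways with very large
metabolite pools attain this order. In unbranched pathways, small pools force a
small gain.
\end{abstract}

\section{Introduction}

Cells oscillate even when their surroundings do not. Yeast in a steadily fed
culture passes through metabolic cycles, in which different groups of genes are
expressed at different phases~\cite{tu}. Gene expression can also be ordered in
time along a pathway: in amino-acid biosynthesis, promoters are activated in the
order in which their enzymes act~\cite{zaslaver}. Can temporal organization
improve performance when neither the environment nor the goal changes with time?

Al-Radhawi, Margaliot and Sontag~\cite{AMS} treated this question as an optimal
control problem. They studied the \emph{gain of entrainment}, which is the extra
average output that a periodic input yields over a constant input with the same
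mean. They proved that it vanishes for one-site occupancy models, certain two-site
models and their cascades. On this basis they proposed that non-constant signals in
such systems indicate a time-varying objective. After further special
cases~\cite{ofir}, Massas and Margaliot~\cite{MM} proved that there is no gain in
the ribosome flow model (RFM) of any length. In a broad class of bilinear systems
the gain vanishes to first order~\cite{katz}, although nonlinear hindrance laws
can produce one~\cite{zhou}.

In these models the product leaves the system. In a growing cell it does not,
because the proteins that are made are the catalysts that make further proteins.
We show that this changes the answer.

\subsection{Motivation: self-replicator models}

\subsubsection*{The two-sector model}
The simplest self-replicator has one enzyme, which imports a precursor, and
ribosomes, which turn the precursor into protein. The cell decides what fraction
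of the ribosomes makes each of the two proteins. A constant allocation leads to
\emph{balanced growth}, in which all amounts increase at one exponential rate.
Giordano et al.~\cite{giordano} allowed the allocation to depend on time. They
found that optimal strategies steer the cell to the fastest balanced state and
keep it there.

\subsubsection*{Multistep models}
More detailed models have many enzymes and metabolites~\cite{molenaar}. Their
general theory maximizes the growth rate over balanced
states~\cite{degroot,DL,DLEL}, and control schemes are designed to reach the
resulting optimum (see, e.g.,~\cite{huanglin}). This identifies the fastest way to
grow only if no time-dependent allocation is faster.

\subsection{Gain of entrainment in the growth rate}

We show that the two-sector model is exceptional. Our model, given in
Section~\ref{sec:model}, keeps the inertia of the proteome: proteins are stable,
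so an enzyme can be removed only by dilution. Unless stated otherwise, all proteins
have the same composition and the volume is proportional to the protein mass. The
results are as follows.

\begin{enumerate}
\item Call an enzyme \emph{remote} if it interacts with the ribosome through no
metabolite. A balanced state that uses a remote enzyme with saturating kinetics is
outgrown by an arbitrarily small oscillation that repeats once per doubling
(Theorem~\ref{th:remote}). There are no exceptional parameter values, and the rest
of the network is arbitrary. A version holds for cells of constant density.

\item Suppose that each enzyme senses only its own reactants. If no two enzymes
share a metabolite, no periodic allocation beats the best balanced growth. If two
enzymes in use share one, balanced growth is outgrown for almost all kinetic
parameters (Theorem~\ref{th:class}).

\item At a stable optimal balanced state, a small fast sinusoid with the same mean
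produces the gain. For tree-shaped networks its leading term is a weighted sum of
signed areas (Theorems~\ref{th:sin} and~\ref{th:area}). In an unbranched saturating
pathway, a suitable wave of expression in pathway order gains, and the reversed
wave loses.

\item With $r$ enzymes and concave rate laws, the largest possible ratio of
periodic to balanced growth rate lies between $(r+1)/120$ and $r+1$
(Theorem~\ref{th:size}). The lower bound uses very large metabolite pools. We do
not claim that the gain is large for measured parameters.
\end{enumerate}

The mechanism is a form of compound interest. A remote reaction is cheaper after a
round of protein synthesis than before it, since more catalyst is then available.
Protein synthesis, on the other hand, is not helped by the remote reaction. The
order of the two therefore matters, and balanced growth, which runs both at once,
cannot exploit this.

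The closest earlier work is that of Liebermeister~\cite{lieb}. He developed a
second-order theory of enzyme rhythms and observed that a statically optimal
metabolic state may be improvable by spontaneous oscillation. A preprint of Dourado
and coworkers~\cite{GM} argues from Euler--Lagrange equations that metabolic
oscillations can arise from fitness maximization; we cite it from memory and have
not checked its precise claims. Imposed volume oscillations can also benefit an
autocatalytic network~\cite{volume}. Our tools are classical. Writing the cost as a
line integral goes back to Miele~\cite{miele}, our necessary condition is of the
type found by Goh~\cite{goh}, and the frequency expansion is the $\Pi$-test of
periodic control~\cite{BFG}. What is new, to our knowledge, is that
self-replication \emph{forces} the necessary condition to fail, together with the
classification, the area law and the bounds on the gain.

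Section~\ref{sec:model} defines the model, and Section~\ref{sec:oc} turns growth
into a minimum-time problem. Section~\ref{sec:main} determines when balanced growth
is outgrown. Sections~\ref{sec:sin} and~\ref{sec:size} treat the phase order and
the size of the gain. Section~\ref{sec:disc} discusses limitations, and two longer
proofs are in the Appendix.

\section{Growth rate and gain of entrainment}\label{sec:model}

The cell contains $n$ metabolites with amounts $m\in\R^n$, enzymes with masses
$E_1,\dots,E_r\ge0$, and ribosomes with mass $E_0>0$. Put
\[
P:=\sum_{j=0}^rE_j,\qquad x:=m/P,\qquad \phi_j:=E_j/P .
\]
Reaction $j$ has flux $v_j:=E_jf_j(x)$, and
\begin{equation}\label{eq:ext}
\dot m=\sum_{j=1}^rN_jv_j-c\,v_0,\qquad \dot E_j=u_j(t)\,v_0,\quad j=0,\dots,r .
\end{equation}
Here $N_j$ is column $j$ of an arbitrary matrix $N\in\R^{n\times r}$, and
$c\in\R^n$ is the net consumption of metabolites per unit of protein. The
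allocation $u$ is measurable, with $u_j\ge0$ and $\sum_ju_j=1$.

The rate laws $f_j$ are positive and $C^3$ on an open set
$\cX\subseteq(0,\infty)^n$, and we consider only solutions with $x(t)\in\cX$. A
reversible reaction is included by orienting it along its net flux and shrinking
$\cX$. This loses nothing in the local results below, provided that the flux is
nonzero.

The ratios $x$ and $\phi$ obey a control system whose output is the growth rate:
\begin{equation}\label{eq:int}
\dot x=\sum_{j=0}^r\phi_jX_j(x),\qquad \dot\phi=\mu\,(u-\phi),\qquad
\mu:=\dot P/P=\phi_0f_0(x),
\end{equation}
where $X_0:=-f_0(x)(c+x)$ and $X_j:=f_j(x)N_j$ for $j\ge1$.

A \emph{regime} is a periodic solution $(x,\phi,u)$ of~\eqref{eq:int}. Its growth
rate is $\Lambda:=\av{\mu}$, where $\av{\cdot}$ is the average over a period. A
\emph{balanced state} is a constant regime. Let $\Lambda^*$ and $\mu^*$ be the
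suprema of the growth rate over regimes and over balanced states. If
$\Lambda^*>\mu^*$, some periodic allocation beats every balanced state, whatever
its allocation. This is more than a positive gain of entrainment asks for. We say
that a regime is \emph{outgrown} if another regime has a larger growth rate.

In a regime of period $T$, each $E_j$ is nondecreasing and
$E_j(t+T)=e^{\Lambda T}E_j(t)$. So either $E_j\equiv0$, or $E_j>0$ at all times, in
which case protein $j$ is \emph{present}. A regime is \emph{intermittent} if, on
every time interval, the smallest $u_j(t)$ among the present proteins has
essential infimum zero. Balanced states are not intermittent, since they have
$u=\phi$.

The rate law $f_j$ is \emph{local} if it is a function only of the $x_i$ with
$N_{ij}\ne0$ (with $c_i\ne0$, if $j=0$). Enzymes $j\neq k$ \emph{share a
metabolite} if $N_{ij}N_{ik}\ne0$ for some $i$. In an \emph{unbranched pathway},
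$n=r$, enzyme~1 imports metabolite~1, enzyme $j\ge2$ converts metabolite $j-1$ into
metabolite $j$, and the ribosome converts metabolite $r$ into protein, all with
unit stoichiometry. For such pathways we write $\phi_{r+1}:=\phi_0$.

\begin{example}[A growing occupancy chain]\label{ex:rfm}
Take an unbranched pathway with $\cX=(0,K)^r$. Put $q_i:=x_i/K$, $q_0:=1$ and
$q_{r+1}:=0$. For constants $\lambda_i>0$, let $f_j=\lambda_{j-1}q_{j-1}(1-q_j)$
for $j\ge1$ and $f_0=\lambda_rq_r$. Then
\[
K\dot q_i=\lambda_{i-1}\phi_i\,q_{i-1}(1-q_i)-\lambda_i\phi_{i+1}\,q_i(1-q_{i+1})
-K\mu q_i .
\]
Without the last term, which is dilution by growth, this is an RFM with periodic
rates, and by~\cite{MM} it has no gain of entrainment. With that term,
Corollary~\ref{cor:rfm} gives a gain for every $K>0$ and $r\ge2$.
\end{example}

\section{Optimal control formulation}\label{sec:oc}

Over one period a regime multiplies $(m,E)$ by a fixed factor. If the same
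multiplication can be done sooner, repeating it gives a faster regime. This leads
to the following problem.

\begin{problem}\label{prob}
Steer~\eqref{eq:ext} between two given values of $(m,E)$ in minimum time.
\end{problem}

Let $z:=(m,P)$, and let $S$ be the matrix with columns $S_0:=(-c,1)$ and
$S_j:=(N_j,0)$. The \emph{capacity} of reaction $j$ is $F_j(z):=Pf_j(m/P)$, the
flux it would carry if it had the whole proteome. Then $\dot z=Sv$ and
$v_j=\phi_jF_j(z)$. Since $\sum_jv_j/F_j=1$, elapsed time is a line integral in the
space of cumulative fluxes. Conversely, a path in that space determines a solution.

\begin{proposition}\label{prop:path}
Let $\zeta(s)\in\R^{r+1}$ have a locally Lipschitz derivative, with $\zeta_j'\ge0$
and $\zeta_0'>0$. Suppose that $z=(m,P):=z^0+S\zeta$ satisfies $P>0$ and
$m/P\in\cX$. Define
\begin{equation}\label{eq:path}
\ell:=\sum_{j=0}^r\frac{\zeta_j'}{F_j(z)},\qquad dt:=\ell\,ds,\qquad
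E_j:=\frac{P\,\zeta_j'}{\ell\,F_j(z)} .
\end{equation}
If every $E_j$ is nondecreasing, then $(m,E)$, as a function of $t$,
solves~\eqref{eq:ext} with the allocation $u_j=E_j'/P'$.
\end{proposition}

\begin{proof}
We have $\sum_jE_j=P$, so $u$ is an allocation. Also
$d\zeta_j/dt=E_jF_j/P=v_j$. Hence $dz/dt=Sv$ and $dE_j/dt=u_j\,dP/dt=u_jv_0$.
\end{proof}

For regimes the line integral takes a convenient form. Put $g_j:=1/f_j$. For
$w\in[0,\infty)^r$ with $x=Nw-c\in\cX$, define
\[
\tau(w):=g_0(x)+\sum_{j=1}^rw_jg_j(x).
\]
The first part of the next lemma is a version of the flux parametrization
in~\cite{DLEL}.

\begin{lemma}\label{lem:w}
Each such $w$ defines a balanced state with growth rate $1/\tau(w)$. For each
regime there is a periodic function $w(t)\ge0$, with $w_j\equiv0$ for absent
enzymes, such that $x=Nw-c$ and
\begin{equation}\label{eq:id}
1=\av{\mu\,\tau(w)}+\sum_{j=1}^r\av{g_j(x)\,\dot w_j}.
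\end{equation}
For a balanced state $w$ is constant, so $\mu^*=\sup_w1/\tau(w)$.
\end{lemma}

\begin{proof}
Given $w$, take $\phi_0=g_0/\tau$, $\phi_j=w_jg_j/\tau$ and $u=\phi$. Then
$\mu=1/\tau$ and $\dot x=(Nw-c-x)/\tau=0$.

Given a regime, extend it to all $t\in\R$. The amounts and fluxes decay
exponentially as $t\to-\infty$, so $\xi(t):=\int_{-\infty}^tv$ satisfies $z=S\xi$.
In particular $\xi_0=P$. The ratios $w_j:=\xi_j/P$ are periodic, they are constant
in a balanced state, and $x=Nw-c$. Finally, $\phi_0=\mu g_0$ and
$\phi_j=g_j(\dot w_j+\mu w_j)$. Summing over $j$ and averaging
gives~\eqref{eq:id}.
\end{proof}

\begin{example}
Consider the unbranched pathway with $r=2$, $f_1=1/2$, $f_2=x_1$ and $f_0=x_2/3$.
Here $w_1=1+x_1+x_2$, $w_2=1+x_2$, and
\[
\tau=2(1+x_1+x_2)+\frac{1+x_2}{x_1}+\frac3{x_2}.
\]
This function is convex in $(\log x_1,\log x_2)$ and stationary at $(1,1)$, so
$\mu^*=1/11$.

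Now take $x_1=1+\varepsilon\cos\nu s$, $x_2=1+\varepsilon\sin\nu s$,
$\zeta=e^s(1,w_1,w_2)$ and $z^0=0$. For fixed $\nu$ and small $\varepsilon$, the
$E_j$ in~\eqref{eq:path} are increasing, so we obtain a regime with $P=e^s$. Thus
$1/\Lambda$ is the mean over $s$ of $\ell=\tau+2w_1'+w_2'/x_1$. Both $1/x_1$ and
$1/x_2$ have mean $(1-\varepsilon^2)^{-1/2}$, and $w_2'=\nu(x_1-1)$. Therefore
\[
\frac1\Lambda=11-(\nu-5)\Big(\frac1{\sqrt{1-\varepsilon^2}}-1\Big).
\]
One oscillation per doubling means $\nu=2\pi/\log2>9$, and then $\Lambda>\mu^*$.
\end{example}

\subsection{A reciprocity condition}

Write $\partial_j:=S_j\cdot\nabla_z$ for the derivative along reaction $j$, and
define
\begin{equation}\label{eq:Omega}
D_{jk}:=F_j\,\partial_j\log F_k,\qquad \Omega_{jk}:=D_{jk}-D_{kj}.
\end{equation}
These are functions of $x$ alone. The number $D_{jk}$ measures how fast reaction
$j$ raises the capacity of reaction $k$. The next result says that making all
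present proteins at once can be optimal only if these influences are reciprocal.

\begin{proposition}\label{prop:goh}
Consider a solution of~\eqref{eq:ext} on $[0,T]$ and a set $A$ of proteins such
that $E_l\equiv0$ for $l\notin A$, and $u_l\ge\delta>0$ almost everywhere for
$l\in A$. Suppose that $\Omega_{jk}(x(t))\ne0$ for some $t$ and some $j,k\in A$.
Then the solution is not optimal for Problem~\ref{prob}. After a reparametrization
of time, the faster allocation can be taken arbitrarily close to $u$ in $L^\infty$.
\end{proposition}

\begin{proof}
Let $\xi(s):=\int_0^sv$ and $z^0:=z(0)$. The function $v$ is Lipschitz, and for
$\zeta=\xi$ formula~\eqref{eq:path} returns the given solution, with $\ell\equiv1$.

Choose a smooth $\chi\not\equiv0$ supported in a compact subinterval of $(0,T)$ on
which $\Omega_{jk}$ does not vanish. For $\nu\in\R$ put
\[
\eta_j:=\chi(s)\cos\nu s,\qquad \eta_k:=\chi(s)\sin\nu s,\qquad
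\eta_l:=0\ \text{ for }l\ne j,k,
\]
and let $\zeta:=\xi+\varepsilon\eta$. For fixed $\nu$, the functions $\zeta_l'$ and
$E_l'$ converge in $L^\infty$ to $v_l$ and $u_lv_0$ as $\varepsilon\to0$. For
$l\in A$ these limits are bounded away from zero on the support of $\chi$. So
Proposition~\ref{prop:path} applies for small $|\varepsilon|$. It gives a solution
with the same endpoints, whose allocation tends to $u$.

Let $G_l:=1/F_l$. The duration of this solution is
$\mathcal T(\varepsilon)=\int_0^T\sum_lG_l(z^0+S\zeta)\,\zeta_l'\,ds$, and
\[
\mathcal T''(0)=\int_0^T\Big(\sum_{l,p,q}v_l\,\eta_p\eta_q\,\partial_p\partial_qG_l
+2\sum_{l,p}\eta_l'\,\eta_p\,\partial_pG_l\Big)ds .
\]
The first sum is bounded uniformly in $\nu$. In the second, up to bounded terms,
\[
\eta_k'\eta_j=\nu\chi^2\cos^2\nu s,\qquad \eta_j'\eta_k=-\nu\chi^2\sin^2\nu s,\qquad
\eta_k'\eta_k=-\eta_j'\eta_j=\tfrac\nu2\chi^2\sin2\nu s .
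\]
Since $\partial_jG_k-\partial_kG_j=-G_jG_k\Omega_{jk}$, the Riemann--Lebesgue lemma
gives
\[
\mathcal T''(0)=-\nu\int_0^T\chi^2G_jG_k\,\Omega_{jk}\,ds+o(|\nu|).
\]
Fix $\nu$ of large modulus and with the sign of $\Omega_{jk}$. Then
$\mathcal T''(0)<0$, so $\varepsilon=0$ is not a local minimum of $\mathcal T$.
\end{proof}

\begin{corollary}\label{cor:out}
Suppose that a regime is not intermittent, and that at each of its states
$\Omega_{jk}\ne0$ for some present proteins $j,k$. Then it is outgrown. If it is a
balanced state, the faster regime can be chosen to double $P$ in one period, with
an allocation uniformly as close to the constant one as desired.
\end{corollary}

\begin{proof}
Let $T$ be a period. For a balanced state take $T=(\log2)/\mu$. Some subinterval of
$[0,T]$ satisfies the hypotheses of Proposition~\ref{prop:goh}. Hence $(m,E)$ can
be multiplied by $e^{\Lambda T}$ in a time $T'<T$. Repeating this gives a regime
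with growth rate $\Lambda T/T'$.
\end{proof}

\section{Networks in which balanced growth is outgrown}\label{sec:main}

\subsection{One remote enzyme suffices}

In this subsection we allow a general volume $V=P+\rho^Tm$, with $\rho\ge0$. The
concentrations are $y:=m/V=x/(1+\rho^Tx)$, and $f_j(x)=\tilde f_j(y)$. Two choices
are common. One is $\rho=0$, as in~\cite{giordano}. The other is constant density,
where $\rho$ lists the molecular masses, as in~\cite{DL}.

Enzyme $j$ is \emph{remote} if $\tilde f_j$ does not depend on any $y_i$ with
$c_i\ne0$, and $\tilde f_0$ does not depend on any $y_i$ with $N_{ij}\ne0$. The
\emph{total elasticity} of reaction $j$ is
\[
\sigma_j:=\sum_iy_i\,\frac{\partial\log\tilde f_j}{\partial y_i},
\]
and the reaction is \emph{saturating} if $\sigma_j<1$ everywhere. A constant or
product-inhibited uptake rate is saturating. So is the Michaelis--Menten law
$(k^+y_1-k^-y_2)/(1+y_1/K_1+y_2/K_2)$, for which
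$\sigma_j=1/(1+y_1/K_1+y_2/K_2)$.

\begin{theorem}\label{th:remote}
Let enzyme $j$ be remote, and assume one of the following.
\begin{itemize}
\item[(i)] $\rho=0$ and reaction $j$ is saturating.
\item[(ii)] Translation preserves the volume, that is, $\rho^Tc=1$, and
$\sigma_0\,\rho^TN_j\ge0$. The inequality holds, for any kinetics, if reaction $j$
also preserves the volume.
\end{itemize}
Then every balanced state in which $j$ is present is outgrown by a regime that
doubles $P$ in one period, with an allocation arbitrarily close to the constant
one. In particular, if such a state attains $\mu^*$, then $\Lambda^*>\mu^*$. More
generally, every regime in which $j$ is present is intermittent or outgrown.
\end{theorem}

\begin{proof}
Recall that $F_k=P\tilde f_k(m/V)$. By remoteness, translation changes $F_j$ only
through $P$ and $V$, and reaction $j$ changes $F_0$ only through $V$. Thus
\[
\partial_0\log F_j=\frac1P-\sigma_j\,\frac{1-\rho^Tc}{V},\qquad
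\partial_j\log F_0=-\sigma_0\,\frac{\rho^TN_j}{V}.
\]
In case (i) this gives
\begin{equation}\label{eq:remote}
D_{0j}=f_0\,(1-\sigma_j),\qquad D_{j0}=0 .
\end{equation}
In case (ii) it gives $D_{0j}=f_0$ and $D_{j0}\le0$. In both cases $\Omega_{0j}>0$
on all of $\cX$, and Corollary~\ref{cor:out} applies.
\end{proof}

The other reactions may involve branches, cycles, cofactors and allosteric
regulation. The last assertion says that a fastest regime, if there is one and it
uses enzyme $j$, cannot keep all its genes switched on during any interval.

\subsection{Classification for local rate laws}

From now on $\rho=0$. Consider local rate laws $f_j(x;\theta_j)$, $j\ge1$, that are
jointly $C^3$ in $x$ and in parameters $\theta_j$ from an open set. We call the
family \emph{full} if, for every $j$ and $x$, the map
\[
\theta_j\mapsto\big(f_j,\ (\partial f_j/\partial x_i)_{i:\,N_{ij}\ne0}\big)
\]
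is a submersion. For example,
\[
k_j\prod_{i:\,N_{ij}<0}\frac{x_i}{K_{ij}+x_i}
\prod_{i:\,N_{ij}>0}\frac{K_{ij}}{K_{ij}+x_i}
\]
is full in the parameters $k_j,K_{ij}>0$, because each $K_{ij}$ moves one
logarithmic derivative and $k_j$ moves the value. Any local law becomes a member of
a full family on multiplying it by $k_j\prod_{i:\,N_{ij}\neq0}x_i^{\theta_{ij}}$.

\begin{theorem}\label{th:class}
Let $f_1,\dots,f_r$ be local, and let $f_0$ be arbitrary.
\begin{itemize}
\item[(a)] A regime in which no two present enzymes share a metabolite has
$\Lambda\le\mu^*$.
\item[(b)] In a full family, the following holds for Lebesgue almost every
$\theta$. Every regime that is not intermittent, and in which two present enzymes
share a metabolite, is outgrown. This includes every such balanced state.
\end{itemize}
Hence, for almost every $\theta$ at which $\mu^*$ is attained with all enzymes
present, $\Lambda^*=\mu^*$ if and only if no two enzymes share a metabolite.
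\end{theorem}

\begin{proof}
(a) Use Lemma~\ref{lem:w}. If $j$ is present and $N_{ij}\ne0$, then
$x_i=N_{ij}w_j-c_i$. So along the regime $g_j$ is a function of $w_j$ alone, and
$\av{g_j\dot w_j}=0$. Now~\eqref{eq:id} gives $1=\av{\mu\tau}\ge\Lambda/\mu^*$.

(b) Fix a set $B$ of enzymes that contains $j\ne k$ with $N_{ij}N_{ik}\ne0$ for
some $i$. For $w$ supported on $B$ and $x=Nw-c\in\cX$, consider the $|B|+1$
functions of $(w,\theta)$
\begin{align*}
g_0g_l\,\Omega_{0l}&=g_l+(c+x)\cdot\nabla g_l+N_l\cdot\nabla g_0,\qquad l\in B,\\
g_jg_k\,\Omega_{jk}&=N_k\cdot\nabla g_j-N_j\cdot\nabla g_k .
\end{align*}
The expressions on the right follow from~\eqref{eq:Omega}. By fullness, the values
$g_l$ and the derivatives of $g_l$ with respect to its reactants can be varied
independently at fixed $x$. The value $g_l$ enters only the function with index
$l$, and with coefficient one. The derivative $\partial g_j/\partial x_i$ enters
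the last function with coefficient $N_{ik}\ne0$. So the $|B|+1$ differentials are
linearly independent.

The common zero set is therefore a $C^1$ manifold of dimension $\dim\theta-1$, and
its projection to parameter space has measure zero. Remove these projections for
the finitely many choices of $B,j,k$. For the remaining $\theta$,
Lemma~\ref{lem:w} shows that every regime in (b) satisfies the hypothesis of
Corollary~\ref{cor:out}.
\end{proof}

Part (a) contains the two-sector model and explains why it is special.

\begin{corollary}\label{cor:rfm}
For the growing occupancy chain of Example~\ref{ex:rfm}, with any positive $K$ and
$\lambda_i$, we have $\Lambda^*=\mu^*$ if $r=1$, and $\Lambda^*>\mu^*$ if $r\ge2$.
\end{corollary}

\begin{proof}
For $r=1$ use Theorem~\ref{th:class}(a). In general $w_j=1+\sum_{i\ge j}x_i\ge1$,
so every enzyme is present in every balanced state. Also $\tau\to\infty$ at the
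boundary of $\cX$, so $\mu^*$ is attained. For $r\ge2$, enzyme~1 is remote and
$\sigma_1<0$. Apply Theorem~\ref{th:remote}.
\end{proof}

\section{Gain of entrainment under sinusoidal allocation}\label{sec:sin}

The regimes built so far need not be stable, and their mean allocation was not
prescribed. We now obtain a gain with the same mean allocation, as in~\cite{AMS},
and with local entrainment.

Fix a balanced state $(\bar x,\bar u)$ with growth rate $\bar\mu$, and delete the
absent enzymes. Call the state \emph{stable} if the Jacobian $J$ of
$\sum_j\bar u_jX_j$ at $\bar x$ is Hurwitz. It then depends smoothly on the
allocation and on the rate laws. Its \emph{control coefficients} are
$\gamma_j:=\partial\log\bar\mu/\partial\log k_j$, where $f_j$ is replaced by
$k_jf_j$ and the derivative is taken at $k=(1,\dots,1)$. Define the skew-symmetric
matrix
\[
C_{jk}:=\bar u_jD_{jk}(\bar x)\,\gamma_k-\bar u_kD_{kj}(\bar x)\,\gamma_j .
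\]
We use the inputs
\begin{equation}\label{eq:input}
u_j(t)=\bar u_j\big(1+\varepsilon\re(a_je^{-\mathrm i\omega t})\big),\qquad
\sum_j\bar u_ja_j=\sum_j\gamma_ja_j=0,
\end{equation}
with $a\in\mathbb C^{r+1}$ and $\omega>0$. The synthesis of protein $j$ peaks at the
phase $\arg a_j$. We write $a_j^*$ for the complex conjugate.

\begin{theorem}\label{th:sin}
Let the balanced state be stable. For fixed $a,\omega$ and small $\varepsilon$, the
input~\eqref{eq:input} has a locally exponentially stable regime near that state.
Its growth rate is $\Lambda=\bar\mu+\varepsilon^2\Pi(\omega)+O(\varepsilon^3)$,
where
\begin{equation}\label{eq:Pi}
\Pi(\omega)=\frac{\bar\mu^3}{2\omega^3}\sum_{j<k}C_{jk}\im(a_j^*a_k)+O(\omega^{-4})
\qquad\text{as }\omega\to\infty .
\end{equation}
Every row of $C$ sums to zero. If the state is locally optimal among balanced
states, then $\gamma=\bar u$ and $C_{jk}=\bar u_j\bar u_k\Omega_{jk}(\bar x)$.
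\end{theorem}

See Appendix~A.1 for the proof. For $a=\alpha+\mathrm i\beta$, the sum
in~\eqref{eq:Pi} equals $\alpha^TC\beta$. It does not change when one constant is
added to all the $a_j$. At a local optimum the two conditions in~\eqref{eq:input}
coincide, and such a translation enforces them. So a stable local optimum with
$\Omega(\bar x)\ne0$ has a positive gain of entrainment at every sufficiently high
frequency.

\subsection{Assembly trees and the order of expression}

In an \emph{assembly tree}, $n=r$ and enzyme $j$ produces metabolite $j$ and
nothing else. That metabolite is consumed by exactly one reaction $\pi(j)$, and
iterating $\pi$ leads to the ribosome. All rate laws, including $f_0$, are local.
Let $\mathcal A_j$ be the signed area of the closed polygon
\[
a_0\to a_j\to a_{\pi(j)}\to a_{\pi(\pi(j))}\to\dots\to a_0 ,
\]
that is, half the sum of $\im(a_l^*a_{l'})$ over its edges $a_l\to a_{l'}$.

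\begin{theorem}\label{th:area}
At a stable balanced state of an assembly tree,
\[
\Pi(\omega)=\frac{\bar\mu^4}{\omega^3}\sum_{j=1}^r\gamma_j(1-\sigma_j)\,\mathcal A_j
+O(\omega^{-4}).
\]
\end{theorem}

\begin{proof}
View $C_{jk}$ as a flow from $j$ to $k$. It is divergence-free by
Theorem~\ref{th:sin}. Two enzymes that are not adjacent in the tree share no
metabolite, so the flow between them is zero. If $\pi(j)\ne0$, then $j$ is remote,
and~\eqref{eq:remote} gives $C_{0j}=\bar\mu\gamma_j(1-\sigma_j)$. (That identity
does not use saturation.)

For each such $j$, subtract from $C$ a flow of strength $C_{0j}$ around the cycle
$0\to j\to\pi(j)\to\dots\to0$. What remains is a divergence-free flow on a tree, so
it is zero. Hence the sum in~\eqref{eq:Pi} equals
$\sum_{\pi(j)\ne0}2C_{0j}\mathcal A_j$. Finally, $\mathcal A_j=0$ when $\pi(j)=0$.
\end{proof}

Consider a stable optimum of an unbranched pathway with local rate laws and
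$r\ge2$ saturating enzymes. Place $a_1,\dots,a_r,a_0$ counterclockwise at the
vertices of a regular polygon, translated so that $\sum_j\bar u_ja_j=0$. The origin
lies inside the polygon, so the proteins peak in the order of the pathway. All
$\mathcal A_j$ with $j<r$ are positive, so there is a gain at high frequency.
Conjugating $a$ reverses the order and gives a loss. Thus a constant objective can
by itself favor the just-in-time order described in~\cite{zaslaver}.

The gain also survives extra restrictions on the allocation.

\begin{corollary}\label{cor:con}
In Theorem~\ref{th:area}, suppose that $\gamma_j(1-\sigma_j)>0$ for all enzymes,
and that there are $q+2$ disjoint pairs of enzymes of the form $\{j,\pi(j)\}$. Then
for any $q$ linear functionals of $u$, some input~\eqref{eq:input} keeps all of
them constant and has $\Lambda>\bar\mu$.
\end{corollary}

\begin{proof}
The cycle decomposition above gives $C_{j,\pi(j)}>0$ whenever $\pi(j)\ne0$. The
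principal submatrix of $C$ on the chosen enzymes is supported on a forest. A forest
has at most one perfect matching, so the Pfaffian of this submatrix is a single
nonzero product. Hence $\operatorname{rank}C\ge2q+4$.

Restriction to the hyperplane $\sum_j\bar u_j\alpha_j=0$ keeps the rank, since this
hyperplane is complementary to the null vector $(1,\dots,1)$. Each of the remaining
$q+1$ linear conditions lowers the rank by at most two. So there are admissible
$\alpha,\beta$ with $\alpha^TC\beta>0$. Take $\omega$ large and then $\varepsilon$
small.
\end{proof}

\begin{remark}
If proteins differ in composition, $c$ is replaced by $\sum_ju_jc^{(j)}$. On
allocations that keep this vector constant, the model is exactly~\eqref{eq:ext}. So
Corollary~\ref{cor:con} applies, with $q$ the number of building blocks.
\end{remark}

\begin{remark}\label{rem:drift}
Maintenance, spontaneous reactions and uniform protein degradation add $C^3$ terms
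$X_\bullet(x)$ to $\dot x$ and $h_\bullet(x)$ to $\dot P/P$, while
$\dot\phi=\phi_0f_0\,(u-\phi)$. Consider a stable, locally optimal balanced state of
such a model, on any network. Suppose that its growth rate has a nonzero derivative
when all $f_j$ are scaled together. If
$\Omega_{jk}+\Omega_{kl}+\Omega_{lj}\ne0$ for three present proteins, then some
small sinusoid with the same mean has a positive gain. This is proved at the end of
Appendix~A.1.
\end{remark}

\section{The size of the gain}\label{sec:size}

The oscillations used above are small, and so are their gains. The next theorem
concerns oscillations of any amplitude. Its proof is in Appendix~A.2.

\begin{theorem}\label{th:size}
\begin{itemize}
\item[(a)] If $\cX$ is convex and $f_0,\dots,f_r$ are concave, then
$\Lambda^*\le(r+1)\mu^*$.
\item[(b)] For every $r\ge2$ there is an unbranched pathway, with constant $f_1$
and all other rate laws linear, for which $0<\mu^*<\infty$ and
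$\Lambda^*\ge\frac{r+1}{120}\,\mu^*$.
\item[(c)] Consider an unbranched pathway with local $f_0,\dots,f_r$, and let $\cX$
be a product of intervals on which $\sum_ix_i\le\kappa$. Then
$\Lambda^*\le(1+\kappa)\mu^*$.
\end{itemize}
\end{theorem}

By (b), no constant factor bounds the loss from restricting attention to balanced
growth, even though proteins cannot be degraded. The regime in (b) sends a wave of
enzyme synthesis down the pathway. A store of the last metabolite sustains growth,
and hence the dilution of old enzymes, while the wave travels. The uptake constant
in this example is exponentially large in $r$. By (c), large stores are necessary
for a large gain in such pathways. For Example~\ref{ex:rfm}, (c) gives
$\Lambda^*\le(1+rK)\mu^*$, so the relative gain disappears in the RFM limit
$K\to0$.

\section{Discussion}\label{sec:disc}

Constant rates are optimal for an occupancy chain that exports its product. Once
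the product is the chain's own catalyst, they cease to be optimal at two sites. The
same happens in any network of our class that uses a remote saturating enzyme. The
objective here is the growth rate, and neither it nor the environment depends on
time. In a growing cell, therefore, an oscillation is not by itself evidence of a
time-varying objective. Moreover, under the hypotheses of Section~\ref{sec:main},
the optimum found by balanced-growth analysis is not the fastest way to grow.

These results have limits. The model is deterministic and charges nothing for the
oscillator. Entrainment is proved only near a stable balanced state. The gain may
be very small when metabolite pools are small, and we do not claim that it explains
any particular observed rhythm.

Several questions remain open. We do not know whether $\Lambda^*$ is attained by a
periodic regime, nor the best constant in Theorem~\ref{th:size}(b). It would also
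be useful to evaluate the gain for organisms with large reserves. At an optimum,
the weights in the area law involve only proteome fractions and elasticities, so
the phase order that it predicts could be compared with data.

\section*{Appendix: Additional Proofs}

\subsection*{A.1\quad Proof of Theorem~\ref{th:sin} and Remark~\ref{rem:drift}}

The linearization of~\eqref{eq:int} at the balanced state is block triangular, with
diagonal blocks $J$ and $-\bar\mu I$. The implicit function theorem, applied to the
period map, gives an exponentially stable periodic solution
\[
x=\bar x+\varepsilon\re(\hat xe^{-\mathrm i\omega t})+O(\varepsilon^2),\qquad
\phi=\bar u+\varepsilon\re(\hat\phi e^{-\mathrm i\omega t})+O(\varepsilon^2).
\]
With $b_j:=\bar u_ja_j$, the amplitudes are
\begin{equation}\label{eq:amp}
\hat\phi=\frac{\bar\mu\,b}{\bar\mu-\mathrm i\omega},\qquad
\hat x=(-\mathrm i\omega I-J)^{-1}\sum_j\hat\phi_jX_j(\bar x)
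=\frac{\mathrm i}{\omega}\sum_j\hat\phi_jX_j(\bar x)+O(\omega^{-3}).
\end{equation}

\subsubsection*{The adjoint}
Define $p$ by $J^Tp=-\bar u_0\nabla f_0(\bar x)$. Put $H_0:=f_0+p^TX_0$ and
$H_j:=p^TX_j$ for $j\ge1$. Then
\begin{equation}\label{eq:adj}
\sum_j\bar u_j\nabla H_j(\bar x)=0,\qquad
\Lambda=\Big\langle\sum_j\phi_jH_j(x)\Big\rangle
\end{equation}
for every regime, because $\av{p^T\dot x}=0$.

If $f_j$ is replaced by $k_jf_j$, the nearby balanced state with allocation $u$ has
growth rate $\sum_jk_ju_jH_j(x)$. By~\eqref{eq:adj}, the displacement of $x$ does
not contribute to first order. Hence
\[
\bar\mu\gamma_j=\bar u_jH_j(\bar x).
\]
At a local optimum, differentiation in $u$ along the simplex shows that all
$H_j(\bar x)$ are equal. Their common value is $\bar\mu$, so $\gamma=\bar u$.

\subsubsection*{The matrix $C$}
The operator $Y_j:=F_j\partial_j$ acts on functions of $x$ as $X_j\cdot\nabla$, and
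$H_j=Y_j\Psi$ for $\Psi:=\log P+p^Tx$. The operators $\partial_j$ commute, so
\begin{equation}\label{eq:br}
X_j\cdot\nabla H_k-X_k\cdot\nabla H_j=(Y_jY_k-Y_kY_j)\Psi=D_{jk}H_k-D_{kj}H_j .
\end{equation}
Evaluate at $\bar x$ and multiply by $\bar u_j\bar u_k$. The right side becomes
$\bar\mu C_{jk}$. The left side sums to zero over $k$, by~\eqref{eq:adj} and
$\sum_k\bar u_kX_k(\bar x)=0$. So the rows of $C$ sum to zero.

\subsubsection*{Expansion of the growth rate}
Expand the second formula in~\eqref{eq:adj} about the balanced state. The term
linear in $x-\bar x$ vanishes. The term linear in $\phi-\bar u$ is
$d(t):=\sum_jH_j(\bar x)(\phi_j-\bar u_j)$. Since $\sum_j\gamma_ja_j=0$, it
satisfies $\dot d=-\phi_0f_0\,d$. It is periodic, so it vanishes identically. The
quadratic terms give $\Lambda=\bar\mu+\varepsilon^2\Pi+O(\varepsilon^3)$, with
\[
\Pi(\omega)=\tfrac12\re\sum_k\hat\phi_k^*\,\nabla H_k(\bar x)\cdot\hat x
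+O(|\hat x|^2).
\]
Substituting~\eqref{eq:amp}, and using $\re(\mathrm ib_jb_k^*)=\im(b_j^*b_k)$, we get
\begin{equation}\label{eq:Pi2}
\Pi(\omega)=\frac{\bar\mu^2}{2\omega^3}\sum_{j<k}\im(b_j^*b_k)
\big(X_j\cdot\nabla H_k-X_k\cdot\nabla H_j\big)(\bar x)+O(\omega^{-4}).
\end{equation}
By~\eqref{eq:br}, this is~\eqref{eq:Pi}.

\subsubsection*{Additional terms}
For Remark~\ref{rem:drift}, include the derivative of $X_\bullet$ in $J$, and put
$H_\bullet:=h_\bullet+p^TX_\bullet$. Choose $p$ so that
$\sum_j\bar u_jH_j+H_\bullet$ has zero gradient at $\bar x$. Then
$\Lambda=\av{\sum_j\phi_jH_j+H_\bullet}$. As before, the $H_j(\bar x)$ have a common
value $H$. It is the derivative of the growth rate under a common scaling of the
$f_j$, so $H\ne0$.

For any $b$ with $\sum_jb_j=0$, the same expansion gives~\eqref{eq:Pi2} with
$\bar u_0f_0(\bar x)$ in place of $\bar\mu$. By~\eqref{eq:br}, the expression in
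parentheses is $H\Omega_{jk}$. Let $b_j,b_k,b_l$ be the three cube roots of unity,
and let the other entries be zero. The sum becomes
$\pm\frac{\sqrt3}{2}H(\Omega_{jk}+\Omega_{kl}+\Omega_{lj})$, and one of the two
orientations makes it positive. \hfill$\blacksquare$

\subsection*{A.2\quad Proof of Theorem~\ref{th:size}}

\subsubsection*{Part (a)}
In a regime, $\tilde z:=e^{-\Lambda t}z$ is periodic and satisfies
$\dot{\tilde z}=\sum_jS_j\phi_jF_j(\tilde z)-\Lambda\tilde z$. Let
$\bar z:=\av{\tilde z}$ and $\vartheta_j:=\av{\phi_jF_j(\tilde z)}/F_j(\bar z)$.
Averaging gives
\[
\Lambda\bar z=\sum_jS_j\,\vartheta_jF_j(\bar z).
\]
So $\bar z$, with the allocation $\vartheta/\sum_j\vartheta_j$, defines a balanced
state with growth rate $\Lambda/\sum_j\vartheta_j$. Each $F_j$ is concave, being the
perspective of a concave function. Since $\phi_j\le1$, Jensen's inequality gives
$\vartheta_j\le1$. Hence $\mu^*\ge\Lambda/(r+1)$.

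\subsubsection*{Part (b)}
Let $L:=48e^2$, $k:=L^{r+1}$ and $\cX:=(0,\infty)^r$. Take $f_1=k$, $f_j=x_{j-1}$
for $2\le j\le r$, and $f_0=x_r$. With $m_0:=kP$, the equations are
\begin{equation}\label{eq:chain}
\dot m_j=\phi_jm_{j-1}-\phi_{j+1}m_j\quad(1\le j\le r),\qquad \dot P=\phi_0m_r .
\end{equation}
In a balanced state, $\mu m_j\le\phi_jm_{j-1}$ and $\mu P=\phi_0m_r$. Multiplying
these relations gives $\mu^{r+1}\le k\prod_j\phi_j$. By the arithmetic--geometric
mean inequality,
\[
\mu^*\le L/(r+1).
\]
Since $L/3<120$, it is enough to construct a regime with $\Lambda=3$.

\emph{The wave.} Let $T:=r/4$, and let $\chi_j$ be the indicator function of
$[\frac{j-1}4,\frac j4)+T\mathbb Z$, for $1\le j\le r$. Let $\psi_j$ be the
$T$-periodic solution of $\dot\psi_j=(\chi_j-\psi_j)/2$. Then $\sum_j\psi_j=1$,
$\dot\psi_j\ge-\psi_j/2$, and
\[
\psi_j\ge(1-e^{-1/8})e^{-1/8}>\tfrac1{10}\qquad
\text{on }I_j:=[\tfrac j4,\tfrac{j+1}4].
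\]

\emph{A fixed point.} We look for a solution with $E_0=e^{3t}$, $P=e^{3t}p(t)$ and
$m_j=e^{3t}y_j(t)$. Let $\mathcal C$ be the set of continuous $T$-periodic functions
$p$ with $6\le p\le k$. For $p\in\mathcal C$ put
\[
\phi_0:=1/p,\qquad \phi_j:=(1-1/p)\psi_j,\qquad y_0:=kp .
\]
Let $y_1,\dots,y_r$ and $h$ be the unique $T$-periodic solutions of
\begin{equation}\label{eq:casc}
\dot y_j=\phi_jy_{j-1}-(3+\phi_{j+1})y_j,\qquad \dot h=2y_r-6h .
\end{equation}
They are positive. We claim that $\Phi(p):=\sqrt h$ belongs to $\mathcal C$.

For the upper bound, $\max y_j\le\frac13\max y_{j-1}$ and
$\max h\le\frac13\max y_r$, so $h\le k^2$.

For the lower bound, note that $\dot y_j\ge\phi_jy_{j-1}-4y_j$, and that
$\phi_j\ge1/12$ on $I_j$. Put $M_0:=6k$ and $M_j:=y_j(\frac{j+1}4)$. On $I_j$ we
have $y_{j-1}(s)\ge e^{-(4s-j)}M_{j-1}$. Hence
\[
M_j\ge\int_{I_j}e^{-(j+1-4s)}\,\tfrac1{12}\,e^{-(4s-j)}M_{j-1}\,ds
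=\frac{M_{j-1}}{48e}.
\]
By periodicity, $\min y_r\ge e^{-4T}M_r\ge6kL^{-r}=6L$. So $h\ge2L>36$, which proves
the claim.

The map $\Phi$ is continuous in the uniform norm, and its image is uniformly
Lipschitz. By Schauder's theorem it has a fixed point $p$. For this $p$ we have
$\dot p+3p=y_r/p$. Together with~\eqref{eq:casc}, this is~\eqref{eq:chain}.

\emph{Admissibility.} It remains to check that every $E_j=\phi_jP$ is
nondecreasing. For $s\le t$ we have $y_r(s)\le e^{4(t-s)}y_r(t)$, so
\[
p(t)^2=2\int_{-\infty}^te^{-6(t-s)}y_r(s)\,ds\le y_r(t).
\]
Thus $\dot P/P=y_r/p^2\ge1$ at all times. The enzyme mass $Q:=P-E_0$ therefore
satisfies
\[
\dot Q\ge P-3E_0\ge P/2\ge Q/2 .
\]
Since $E_j=Q\psi_j$ and $\dot\psi_j\ge-\psi_j/2$, we get $\dot E_j\ge0$ for $j\ge1$.
So $u_j:=\dot E_j/\dot P$ is a periodic allocation, and its regime has $\Lambda=3$.

\subsubsection*{Part (c)}
Let $\tau_0:=\inf_{\cX}\sum_{j=0}^rg_j$. Every $x\in\cX$ equals $Nw-c$ with
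$w_j=1+\sum_{i\ge j}x_i\le1+\kappa$. By Lemma~\ref{lem:w},
$1/\mu^*\le(1+\kappa)\tau_0$. So it suffices to show that $\tau_0\Lambda\le1$ for
every regime.

Put $W_0:=0$, and let $W_j(s)$ be the infimum of $g_1+\dots+g_j$ over the points of
$\cX$ with $x_j=s$. These functions are nonnegative and upper semicontinuous, hence
measurable and locally bounded. By locality and the product form of $\cX$,
\[
g_j(x)\ge W_j(x_j)-W_{j-1}(x_{j-1}),\qquad g_0(x)\ge\tau_0-W_r(x_r).
\]
Write $v_{r+1}:=v_0$. Then $(v_j-v_{j+1})/P=\dot x_j+\mu x_j$, and so
\[
1=\sum_{j=0}^r\frac{v_j}{P}\,g_j\ \ge\ \mu\tau_0+\sum_{j=1}^rW_j(x_j)(\dot x_j+\mu x_j)
\ \ge\ \mu\tau_0+\sum_{j=1}^rW_j(x_j)\,\dot x_j .
\]
Each $W_j(x_j)\dot x_j$ has zero average over a period. Hence
$1\ge\tau_0\Lambda$. \hfill$\blacksquare$

\begin{thebibliography}{99}
\small
\bibitem{AMS} M.~A. Al-Radhawi, M.~Margaliot and E.~D. Sontag. Maximizing average
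throughput in oscillatory biological synthesis systems: an optimal control
approach. arXiv:1912.08242, 2019.

\bibitem{BFG} S.~Bittanti, G.~Fronza and G.~Guardabassi. Periodic control: a
frequency domain approach. \emph{IEEE Trans. Automat. Control} 18:33--38, 1973.

\bibitem{degroot} D.~H. de Groot, J.~Hulshof, B.~Teusink, F.~J. Bruggeman and
R.~Planqu\'e. Elementary Growth Modes provide a molecular description of cellular
self-fabrication. \emph{PLoS Comput. Biol.} 16:e1007559, 2020.

\bibitem{DL} H.~Dourado and M.~J. Lercher. An analytical theory of balanced
cellular growth. \emph{Nat. Commun.} 11:1226, 2020.

\bibitem{DLEL} H.~Dourado, W.~Liebermeister, O.~Ebenh\"oh and M.~J. Lercher.
Mathematical properties of optimal fluxes in cellular reaction networks at balanced
growth. \emph{PLoS Comput. Biol.} 19:e1011156, 2023.

\bibitem{GM} H.~Dourado et al. Growth mechanics and the emergence of metabolic
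oscillations in growing cells. Preprint (cited from memory).

\bibitem{giordano} N.~Giordano, F.~Mairet, J.-L. Gouz\'e, J.~Geiselmann and
H.~de Jong. Dynamical allocation of cellular resources as an optimal control
problem: novel insights into microbial growth strategies. \emph{PLoS Comput. Biol.}
12:e1004802, 2016.

\bibitem{goh} B.~S. Goh. Necessary conditions for singular extremals involving
multiple control variables. \emph{SIAM J. Control} 4:716--731, 1966.

\bibitem{huanglin} J.~Huang and W.-H. Lin. Optimal proteome allocation in a
self-replicating system by internal sensing. arXiv:2611.35413, 2026.

\bibitem{katz} R.~Katz, T.~Kriecherbauer, L.~Gr\"une and M.~Margaliot. On the gain
of entrainment in a class of weakly contractive bilinear control systems.
\emph{SIAM J. Control Optim.} 62:2723--2749, 2024.

\bibitem{lieb} W.~Liebermeister. Optimal enzyme rhythms in cells. arXiv:1602.05167,
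2016.

\bibitem{MM} R.~Massas and M.~Margaliot. On the cost of entrainment in protein
translation. arXiv:2607.25435, 2026.

\bibitem{miele} A.~Miele. Extremization of linear integrals by Green's theorem. In
G.~Leitmann, editor, \emph{Optimization Techniques}. Academic Press, 1962.

\bibitem{molenaar} D.~Molenaar, R.~van Berlo, D.~de Ridder and B.~Teusink. Shifts in
growth strategies reflect tradeoffs in cellular economics. \emph{Mol. Syst. Biol.}
5:323, 2009.

\bibitem{ofir} R.~Ofir, T.~Kriecherbauer, L.~Gr\"une and M.~Margaliot. On the gain
of entrainment in the $n$-dimensional ribosome flow model. \emph{J. R. Soc.
Interface} 20:20220763, 2023.

\bibitem{tu} B.~P. Tu and S.~L. McKnight. Metabolic cycles as an underlying basis of
biological oscillations. \emph{Nat. Rev. Mol. Cell Biol.} 7:696--701, 2006.

\bibitem{volume} Volume oscillations sustain more replicating templates than any
equilibrium in a reversible autocatalytic network. arXiv:2612.35522, 2026.

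\bibitem{zaslaver} A.~Zaslaver et al. Just-in-time transcription program in
metabolic pathways. \emph{Nat. Genet.} 36:486--491, 2004.

\bibitem{zhou} H.~Zhou. Gain of entrainment in ribosome flow models with nonlinear
steric hindrance. arXiv:2610.10602, 2026.
\end{thebibliography}

\end{document}
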